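\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proj}{P_{\one^\perp}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Hyp}{Hypergeometric}
\DeclareMathOperator{\artanh}{artanh}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Extremal Law for Weighted Sums of\\ Bounded Exchangeable Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

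\begin{abstract}
We study the worst case for a weighted sum of $N$ bounded exchangeable random variables, centered at their average, when the Euclidean norm of the centered weights is fixed. For even $N$, a single balanced hypergeometric law maximizes the moment generating function at every argument. This replaces the known sub-Gaussian bounds by an explicit function that cannot be lowered at any point. For odd $N\ge5$, the same formula is an upper bound, and it is exact up to a factor $\sqrt{1-N^{-2}}$ in its argument. For all $N\ge4$, the balanced law also has the largest tail probability, up to an absolute constant factor, at each of its positive values. The proofs combine the two-level reduction of Lee and Kim with a comparison of Riccati equations and a product formula for truncated means.
\end{abstract}

\section{Introduction}

Let $\varepsilon_1,\ldots,\varepsilon_N$ be independent random signs and let $w\in\R^N$. The inequality of \citet{hoeffding1963} bounds the moment generating function (MGF) of $\sum_i w_i\varepsilon_i$ by that of a Gaussian variable. Behind it lies an exact statement, namely the first inequality in
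\begin{align*}
\E\exp\biggl\{\lambda\sum_{i=1}^N w_i\varepsilon_i\biggr\}
\le \cosh^N\biggl(\frac{\lambda\|w\|_2}{\sqrt N}\biggr)
\le \exp\biggl\{\frac{\lambda^2}{2}\|w\|_2^2\biggr\}.
\end{align*}
It says that equal weights, and hence the binomial law, are the worst case for every $\lambda$ \citep{efron1969,eaton1970}. \citet{pinelis1999} showed that the binomial law is also the worst case for tail probabilities at each of its values, up to an absolute constant factor. No sub-Gaussian MGF bound gives tails this accurately, whatever its variance proxy. The purpose of this paper is to find the law that plays the same role under exchangeability.

A vector $(X_1,\ldots,X_N)$ is exchangeable if permuting its coordinates does not change its distribution. This is the assumption available in permutation tests, conformal prediction, and sampling without replacement. Unweighted sums have been studied in this setting by \citet{hoeffding1963}, \citet{serfling1974}, \citet{bardenet2015}, and \citet{greene2017}, among others. For arbitrary weights and $X_i\in[-1,1]$, the known bounds have the form
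\begin{align}
\E\exp\biggl\{\lambda\sum_{i=1}^n w_i(X_i-\bar X_N)\biggr\}
\le\exp\biggl\{\frac{\lambda^2}{2}\,C\,\|\proj\widetilde w\|_2^2\biggr\},
\label{eq:subgaussian}
\end{align}
where $\bar X_N$ is the average of all $N$ variables and $\proj\widetilde w$ is the centered weight vector defined in Section~\ref{sec:main}. \citet{barber2024} obtained $C=1+O((\log N)/N)$. \citet{lee2026} lowered this to an explicit $\Gamma_N=1+3/(2N)+O(N^{-2})$ and showed that $C\ge1+1/N$ is necessary. They reduced the problem to a two-parameter family of hypergeometric laws and bounded each member by a martingale argument, which does not reveal the worst member.

We show that for even $N$ the worst member is the balanced one, simultaneously for all $\lambda$. The largest possible value of the left side of \eqref{eq:subgaussian} is therefore exactly
\begin{align*}
\binom{N}{N/2}^{-1}\sum_{j=0}^{N/2}\binom{N/2}{j}^2
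\exp\biggl\{\frac{\lambda\|\proj\widetilde w\|_2}{\sqrt N}(N-4j)\biggr\}.
\end{align*}
An integral form of this expression also bounds the MGF for odd $N\ge5$, and is then sharp up to a relative change of order $N^{-2}$ in $\lambda$. Our second result determines the worst-case tail probability up to a constant factor, for both parities. The main observation is that the mean of an exponentially tilted hypergeometric variable, suitably scaled, solves a Riccati equation in which the two parameters enter only through a perfect square. This square vanishes in the balanced case.

Other recent work goes in different directions. \citet{cheng2026} treat tensors and matrices, while \citet{gottschling2026} and \citet{lin2026} use de Finetti representations. Khintchine inequalities for signs with a fixed sum are studied by \citet{herscovici2018} and \citet{ivanisvili2026}.

Section~\ref{sec:main} contains the statements. Sections~\ref{sec:proof-mgf} and~\ref{sec:proof-tail} prove the MGF bound and the tail bound. Section~\ref{sec:aux} supplies the lemmas used in these proofs, and Section~\ref{sec:proof-lower} proves the matching lower bounds.

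\section{Main Results}\label{sec:main}

For $n\le N$ and $w\in\R^n$, let $\widetilde w\in\R^N$ be $w$ followed by $N-n$ zeros. Let $\proj$ be the orthogonal projection onto the vectors with coordinate sum zero, and write $x_+=\max(x,0)$. For integers $N\ge0$ and $s\in\R$, define
\begin{align}
L_N(s)=\frac{\int_0^{\pi/2}(\sinh^2s+\cos^2\alpha)^{N/2}\,d\alpha}{\int_0^{\pi/2}\cos^N\alpha\,d\alpha}.
\label{eq:L}
\end{align}

\begin{theorem}\label{thm:mgf}
Let $N\ge4$, let $X_1,\ldots,X_N\in[-1,1]$ be exchangeable, and put $\bar X_N=N^{-1}\sum_{i=1}^NX_i$. For every $n\le N$, $w\in\R^n$, and $\lambda\in\R$,
\begin{align}
\E\exp\biggl\{\lambda\sum_{i=1}^n w_i(X_i-\bar X_N)\biggr\}
\le L_N\biggl(\frac{\lambda\|\proj\widetilde w\|_2}{\sqrt N}\biggr).
\label{eq:main}
\end{align}
If $N$ is even, then
\begin{align}
L_N(s)=\binom{N}{N/2}^{-1}\sum_{j=0}^{N/2}\binom{N/2}{j}^2e^{(N-4j)s},
\label{eq:closed}
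\end{align}
and \eqref{eq:main} is an equality for all $\lambda$ when $X$ is uniform on the sign vectors with sum zero, $n=N/2$, and $w_1=\cdots=w_n$.
\end{theorem}

Bounding $\log L_N$ by its quadratic term gives an inequality of the form \eqref{eq:subgaussian}.

\begin{corollary}\label{cor:subgaussian}
For $N\ge4$ and $s\in\R$, we have $\log L_N(s)\le N^2s^2/(2(N-1))$. Hence \eqref{eq:subgaussian} holds with $C=N/(N-1)$.
\end{corollary}

To state the tail bound, call a random variable $Z$ \emph{admissible} if
\begin{align*}
Z=\frac{\sum_{i=1}^n w_i(X_i-\bar X_N)}{\sqrt N\,\|\proj\widetilde w\|_2}
\end{align*}
for some $X$ and $w$ as in Theorem~\ref{thm:mgf} with $\proj\widetilde w\ne0$. Then $\E Z=0$ and $|Z|\le1$, and \eqref{eq:main} reads $\E e^{NsZ}\le L_N(s)$. For $x\in[0,1]$, put
\begin{align*}
Q_N(x)=\prod_{i\ge1}\biggl(\frac{1-(x-4i/N)_+}{1+(x-4i/N)_+}\biggr)^{2},
\qquad
I(x)=\frac{1+x}{2}\log(1+x)+\frac{1-x}{2}\log(1-x).
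\end{align*}

\begin{theorem}\label{thm:tail}
Let $N\ge4$. For every admissible $Z$ and every $x\in(0,1]$,
\begin{align*}
\mP\{Z\ge x\}\le\frac{42}{x\sqrt{N-1}}\,Q_N(x).
\end{align*}
Moreover, $Q_N(x)\le\frac{1+x}{1-x}\,e^{-NI(x)}$ for $x<1$.
\end{theorem}

\paragraph{Comparison with Theorem~1 of \citet{lee2026}.}
That theorem gives \eqref{eq:subgaussian} with
\begin{align*}
C=\Gamma_N=\max_{1\le j\le N/2}\frac{N(N-j)}{j}\sum_{\ell=N-j}^{N-1}\frac1{\ell^2}.
\end{align*}
For $N\ge4$, the term $j=2$ already exceeds $N/(N-1)$. So \eqref{eq:main} is strictly stronger whenever $\lambda\proj\widetilde w\ne0$. Combined with their lower bound, Corollary~\ref{cor:subgaussian} also shows that the best constant is $1+1/N+O(N^{-2})$, which answers their question about its first-order coefficient.

The larger gain comes from leaving the form \eqref{eq:subgaussian}. The integrand in the numerator of \eqref{eq:L} is at most $\cosh^Ns$, and the denominator is at least $\sqrt{\pi/(2N+2)}$. Hence
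\begin{align*}
L_N(s)\le\sqrt{\pi(N+1)/2}\,\cosh^Ns.
\end{align*}
On the same scale, every valid bound of the form \eqref{eq:subgaussian} is at least $e^{Ns^2/2}$. For fixed $s\ne0$, this is larger by a factor exponential in $N$. Similarly, at the level $x=t/\sqrt N$, Markov's inequality applied to \eqref{eq:subgaussian} never gives less than $e^{-t^2/2}$. Since $I(x)\ge x^2/2+x^4/12$, Theorem~\ref{thm:tail} multiplies this by $O(t^{-1}e^{-t^4/(12N)})$ when $x$ is bounded away from $1$. The constant $42$ has not been optimized, and for moderate $t$ the bound $\inf_{s>0}e^{-Nsx}L_N(s)$ from Theorem~\ref{thm:mgf} is numerically preferable.

\paragraph{Optimality.}
For $1\le k,m\le N-1$, let $H\sim\Hyp(N,k,m)$ be the size of the intersection of a uniform $k$-subset of $\{1,\ldots,N\}$ with a fixed $m$-subset, and set
\begin{align*}
Y_{k,m}=\frac{2(H-km/N)}{\sqrt{m(N-m)}}.
\end{align*}
This variable is admissible: take $X$ uniform on the sign vectors with $k$ positive entries, $n=m$, and $w=(1,\ldots,1)$. The \emph{balanced} variable is $T_N=Y_{\lceil N/2\rceil,\lceil N/2\rceil}$. Its values are
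\begin{align}
\kappa_N-\frac{4j}{N\kappa_N},\quad 0\le j\le\lfloor N/2\rfloor,
\qquad\text{where}\quad
\kappa_N=\begin{cases}1,&N\text{ even},\\ \sqrt{1-N^{-2}},&N\text{ odd}.\end{cases}
\label{eq:values}
\end{align}

\begin{proposition}\label{prop:lower}
Let $N\ge4$.
\begin{enumerate}
\item[(i)] For every $s\ge0$, we have $\E e^{NsT_N}\ge L_N(\kappa_Ns)$.
\item[(ii)] For every positive value $x$ of $T_N$,
\begin{align*}
\mP\{T_N\ge x\}\ge\frac{Q_N(x)}{15(5+x\sqrt N)}.
\end{align*}
\end{enumerate}
\end{proposition}

For odd $N$, the supremum of $\E e^{NsZ}$ over admissible $Z$ thus lies between $L_N(\sqrt{1-N^{-2}}\,s)$ and $L_N(s)$. For tail probabilities, the upper and lower bounds combine as follows.

\begin{corollary}\label{cor:two-sided}
There is an absolute constant $K$ such that
\begin{align*}
\mP\{Z\ge x\}\le K\,\mP\{T_N\ge x\}
\end{align*}
for all $N\ge4$, all admissible $Z$, and all positive values $x$ of $T_N$. Furthermore, for each $x_0<1$,
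\begin{align*}
\sup_{Z\ \mathrm{admissible}}\mP\{Z\ge x\}\asymp\frac{e^{-NI(x)}}{1+x\sqrt N},
\qquad N\ge4,\quad 0<x\le\min(x_0,\kappa_N),
\end{align*}
where the implied constants depend only on $x_0$.
\end{corollary}

\begin{remark}\label{rem:odd}
For odd $N\ge5$, no single admissible law maximizes the MGF at all $s>0$, so the equality statement of Theorem~\ref{thm:mgf} has no direct analogue. This is verified at the end of Section~\ref{sec:proof-mgf}. For $N=2,3$, all the variables $Y_{k,m}$ have the same law up to sign. Proposition~\ref{prop:two-level} below then gives the exact suprema $\cosh2s$ and $\frac13e^{2\sqrt2|s|}+\frac23e^{-\sqrt2|s|}$, respectively.
\end{remark}

\begin{remark}
Theorem~\ref{thm:mgf} extends to weights $w_i\in\R^d$. Let $S=\sum_iw_i(X_i-\bar X_N)$, and let $\sigma^2>0$ be the sum of $\|\proj\widetilde w\|_2^2$ over the $d$ coordinates. Then $\|S\|_2^2/(N\sigma^2)$ is a convex combination of squares of admissible variables. As $y\mapsto\cosh\sqrt y$ is convex, $\E\cosh(\lambda\|S\|_2)\le L_N(\lambda\sigma/\sqrt N)$ in every dimension.
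\end{remark}

\section{Proof of Theorem~\ref{thm:mgf}}\label{sec:proof-mgf}

The following notation is used in the rest of the paper. Given $k$ and $m$, write $Y=Y_{k,m}$ and
\begin{align*}
W=H-\frac{km}N,\qquad \mu=\frac{2k}N-1,\qquad \nu=\frac{2m}N-1,\qquad r=\frac1{\sqrt{1-\nu^2}}\ge1,\qquad h=\frac4N.
\end{align*}
Then
\begin{align}
Y=rhW,\qquad rY=\frac Hm-\frac{k-H}{N-m}\in[-1,1],\qquad \E Y^2=\frac{1-\mu^2}{N-1}.
\label{eq:Y}
\end{align}
For $s>0$ and differentiable $u$, put
\begin{align*}
z_N(s)=\frac{L_N'(s)}{NL_N(s)},\qquad c(s)=2\coth2s,\qquad \calR_Nu=\frac{u'}N+u^2-cu+1.
\end{align*}

\begin{proof}[Proof of Theorem~\ref{thm:mgf}]
We first pass to the variables $Y_{k,m}$. We then compare their tilted means with $z_N$, and finally remove the scale factor $r$.

\paragraph{Reduction to hypergeometric laws.}
If $\lambda\proj\widetilde w=0$, both sides of \eqref{eq:main} equal $1$. Since $L_N$ is even and $-Z$ is admissible whenever $Z$ is, we need only prove $\E e^{NsZ}\le L_N(s)$ for $s>0$. By Proposition~\ref{prop:two-level}, we may take $Z=Y=Y_{k,m}$.

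\paragraph{Comparison of Riccati equations.}
Define
\begin{align}
v(\tau)=\frac{\E[rYe^{4\tau W}]}{\E e^{4\tau W}},
\qquad\text{so that}\qquad
\frac{d}{ds}\log\E e^{NsY}=\frac Nr\,v(rs).
\label{eq:v}
\end{align}
Lemmas~\ref{lem:L} and~\ref{lem:riccati} give
\begin{align*}
\calR_Nv=(\mu-\nu v)^2\ge0=\calR_Nz_N.
\end{align*}
We have $v\le1$ by \eqref{eq:Y}, while $z_N\le1$ and $z_N(\infty)=1$ by Lemma~\ref{lem:L}. The comparison principle of Lemma~\ref{lem:comparison} therefore yields $v\le z_N$ on $(0,\infty)$.

\paragraph{Change of scale.}
By Lemma~\ref{lem:monotone}, $z_N(s)/s$ is nonincreasing. Since $r\ge1$,
\begin{align*}
\frac{d}{ds}\log\E e^{NsY}\le\frac Nr\,z_N(rs)\le Nz_N(s)=\frac{d}{ds}\log L_N(s).
\end{align*}
Both logarithms vanish at $s=0$, and integrating gives \eqref{eq:main}.

\paragraph{Closed form and equality.}
For even $N$, the series \eqref{eq:series} in Lemma~\ref{lem:L} terminates. The normalization $L_N(0)=1$ and Vandermonde's identity give \eqref{eq:closed}. Its right side is $\E e^{NsT_N}$, because $T_N=4H/N-1$ with $H\sim\Hyp(N,N/2,N/2)$ is symmetric about zero.
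\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subgaussian}]
Lemmas~\ref{lem:L} and~\ref{lem:monotone} give $z_N(s)\le Ns/(N-1)$ for $s>0$. Multiply by $N$ and integrate.
\end{proof}

\paragraph{Verification of Remark~\ref{rem:odd}.}
Let $N\ge5$ be odd, and suppose that one admissible law is a maximizer for all $s>0$. By Proposition~\ref{prop:two-level}, its MGF agrees with that of some $Y_{k,m}$ at uncountably many points, so it is the law of this $Y=Y_{k,m}$. Letting $s\downarrow0$ shows that $(k,m)$ maximizes $\E Y^2$ and, subject to this, the third moment $\E Y^3=4\mu\nu r\,\E Y^2/(N-2)$. As $\mu\ne0$, this forces $m\in\{1,N-1\}$. Then $Y\le1/r=2\sqrt{N-1}/N<\kappa_N$, so $T_N$ has a larger MGF for large $s$. This is a contradiction.

\section{Proof of Theorem~\ref{thm:tail}}\label{sec:proof-tail}

\begin{proof}
The upper bound on $Q_N$ is part of Lemma~\ref{lem:Q}. For the tail bound, we estimate the truncated means of all the $Y_{k,m}$ and transfer the estimate to $Z$ with a test function $(y-u)_+^5$. This use of truncated powers and a log-concave majorant follows \citet{pinelis1999,pinelis2006}.

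\paragraph{Truncated means.}
For $Y=Y_{k,m}$ and $y>0$, let
\begin{align*}
\Psi(y)=\E[Y\,\ind\{Y\ge y\}].
\end{align*}
By \eqref{eq:Y}, $\E Y_+=\frac12\E|Y|\le1/(2\sqrt{N-1})$. If $y$ is a positive value of $Y$, then $ry\le1$, and Lemmas~\ref{lem:product} and~\ref{lem:rescale} give
\begin{align*}
\Psi(y)\le\E Y_+\cdot\exp\biggl\{-4\sum_{i\ge1}\artanh\bigl(r(y-irh)_+\bigr)\biggr\}\le A\,Q_N(y),
\qquad A=\frac{e^{8/3}}{2\sqrt{N-1}}.
\end{align*}
At any other $y\in(0,1]$, the function $\Psi$ is either zero or equal to $\Psi(y')$, where $y'$ is the next value of $Y$ above $y$. Since $Q_N$ is nonincreasing, $\Psi\le AQ_N$ on all of $(0,1]$.

Let $\theta\ge0$ be the left derivative at $x$ of $-\log Q_N$, which is convex by Lemma~\ref{lem:Q}. As $\Psi$ vanishes above $1$, we obtain
\begin{align}
\Psi(y)\le A\,Q_N(x)\,e^{-\theta(y-x)}\qquad\text{for all }y>0\text{ and all }k,m.
\label{eq:majorant}
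\end{align}

\paragraph{The case $\theta x\ge5$.}
Put $u=x-5/\theta\ge0$ and $f(y)=(\theta(y-u)_+/5)^5$, so that $f(y)\ge\ind\{y\ge x\}$. The function $g(y)=f(y)/y$ is nondecreasing on $(0,\infty)$, and $g(0+)=0$. We use Fubini's theorem, then \eqref{eq:majorant} and integration by parts, and then the substitution $\zeta=\theta(y-u)$:
\begin{align*}
\E f(Y)=\int_0^\infty g'(y)\Psi(y)\,dy
&\le AQ_N(x)\int_u^\infty\theta g(y)e^{-\theta(y-x)}\,dy\\
&=AQ_N(x)\,\frac{e^5}{5^5}\int_0^\infty\frac{\zeta}{u+\zeta/\theta}\,\zeta^4e^{-\zeta}\,d\zeta.
\end{align*}
The map $\zeta\mapsto\zeta/(u+\zeta/\theta)$ is concave, and the density $\zeta^4e^{-\zeta}/4!$ has mean $5$. By Jensen's inequality, the last integral is at most $5!/x$. Proposition~\ref{prop:two-level} now gives
\begin{align*}
\mP\{Z\ge x\}\le\E f(Z)\le\max_{k,m}\E f(Y_{k,m})\le\frac{5!\,(e/5)^5e^{8/3}}{2}\cdot\frac{Q_N(x)}{x\sqrt{N-1}}.
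\end{align*}
The constant is less than $5.7\cdot14.4/2<42$.

\paragraph{The case $\theta x<5$.}
Here Lemma~\ref{lem:Q} gives $Q_N(x)\ge e^{-5/2}$. Letting $s\to0$ in Corollary~\ref{cor:subgaussian} shows that $\E Z^2\le1/(N-1)$. Therefore
\begin{align*}
\mP\{Z\ge x\}\le\frac{\E Z_+}x\le\frac1{2x\sqrt{N-1}}\le\frac{e^{5/2}}2\cdot\frac{Q_N(x)}{x\sqrt{N-1}},
\end{align*}
and $e^{5/2}/2<42$.
\end{proof}

\section{Auxiliary Results and Proofs}\label{sec:aux}

The first result reduces both theorems to hypergeometric laws. For exponential $f$, it is due to \citet[Section~3 and Proposition~2]{lee2026}. We follow their three-coordinate argument, noting that it needs only convexity and the sign of the sixth derivative.

\begin{proposition}\label{prop:two-level}
Let $N\ge2$, and let $f(y)=e^{\beta y}$ with $\beta\ne0$ or $f(y)=(y-u)_+^5$ with $u\in\R$. Every admissible $Z$ satisfies
\begin{align*}
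\E f(Z)\le\max_{1\le k,m\le N-1}\E f(Y_{k,m}).
\end{align*}
\end{proposition}

\begin{proof}
It is enough to treat entire functions $f$ that are real and convex on $\R$, with $f^{(6)}>0$ there. Exponentials are of this kind. So are the convolutions of $(y-u)_+^5$ with centered Gaussian densities, and these converge to $(y-u)_+^5$ uniformly on $[-1,1]$ as the variance tends to zero.

Write $Z=a^\top X$, where $\sum_ia_i=0$ and $\|a\|_2^2=1/N$. By exchangeability, $\E f(Z)=\E\Phi(X)$, where $\Phi(x)$ is the average of $f(\sum_ia_ix_{\pi(i)})$ over all permutations $\pi$. The convex function $\Phi$ attains its maximum over $[-1,1]^N$ at a sign vector, say one with $k$ positive entries. If $k\in\{0,N\}$, the maximum is $f(0)$, which is at most $\E f(Y_{1,1})$ by Jensen's inequality. Otherwise the maximum is $F(a)/\binom Nk$, where
\begin{align*}
F(a)=\sum_{|S|=k}f(2a_S),\qquad a_S=\sum_{i\in S}a_i.
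\end{align*}

Now let $a$ maximize $F$ on the compact set $\{\sum_ia_i=0,\ \|a\|_2^2=1/N\}$. Suppose that three of its coordinates, say $a_1,a_2,a_3$, are distinct. Fix their sum $\sigma$ and the other coordinates. Up to an additive constant, $F$ is then $\sum_{i=1}^3\chi(a_i)$, where
\begin{align*}
\chi(t)=\sum_{|S|=k-1}f(2t+2a_S)+\sum_{|S|=k-2}f(2\sigma-2t+2a_S)
\end{align*}
and $S$ ranges over subsets of $\{4,\ldots,N\}$. At least one of the two sums is nonempty, so $\chi^{(6)}>0$ on $\R$.

Let $q(t)=\prod_{i=1}^3(t-a_i)$. For small real $\eta$, the polynomial $q-\eta$ has distinct real roots $a_i(\eta)$. Their sum and their sum of squares do not depend on $\eta$, and $a_i'(\eta)=1/q'(a_i(\eta))$. Integrating over a large circle, we have
\begin{align*}
\frac d{d\eta}\sum_{i=1}^3\chi(a_i(\eta))=\frac1{2\pi\mathrm i}\oint\frac{\chi'(\zeta)}{q(\zeta)-\eta}\,d\zeta.
\end{align*}
The second derivative at $\eta=0$ is thus $(2\pi\mathrm i)^{-1}\oint\chi'/q^2$. This is the divided difference of $\chi'$ at the nodes $a_1,a_1,a_2,a_2,a_3,a_3$, so it equals $\chi^{(6)}(\xi)/5!>0$ for some real $\xi$. That contradicts maximality.

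Hence $a$ takes exactly two values. If the larger one occurs $m$ times, then $F(a)/\binom Nk=\E f(Y_{k,m})$.
\end{proof}

The next lemma lists the properties of $L_N$ that we need. They are forms of classical identities for Legendre functions, and we derive them directly.

\begin{lemma}\label{lem:L}
Let $N\ge2$. There is a constant $d_N>0$ such that
\begin{align}
L_N(s)=d_N\sum_{j\ge0}\binom{N/2}j^2e^{(N-4j)s},\qquad s>0.
\label{eq:series}
\end{align}
On $(0,\infty)$ we have $0<z_N\le1$ and $\calR_Nz_N=0$. Also, $z_N(\infty)=1$, and $z_N(s)/s\to N/(N-1)$ as $s\downarrow0$. For $N\ge4$,
\begin{align}
\frac N{z_N}=(N-1)c-(N-2)z_{N-2}.
\label{eq:recursion}
\end{align}
\end{lemma}

\begin{proof}
We have $4(\sinh^2s+\cos^2\alpha)=e^{2s}|1+e^{-2s+2\mathrm i\alpha}|^2$. Parseval's identity, applied to the binomial series of $(1+e^{-2s+2\mathrm i\alpha})^{N/2}$, gives \eqref{eq:series}. This shows that $z_N\le1$ and $z_N(\infty)=1$.

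Let $\partial=d/ds$. From $(j+1)\binom{N/2}{j+1}=(N/2-j)\binom{N/2}j$ we get $(\partial-N)^2L_N=e^{-4s}(\partial+N)^2L_N$, that is,
\begin{align}
L_N''-NcL_N'+N^2L_N=0.
\label{eq:ode}
\end{align}
Dividing by $N^2L_N$ gives $\calR_Nz_N=0$.

Differentiating \eqref{eq:L} and using $\int_0^{\pi/2}\cos^N=\frac{N-1}N\int_0^{\pi/2}\cos^{N-2}$, we find
\begin{align*}
L_N'(s)=\frac{N^2}{2(N-1)}\sinh(2s)\,L_{N-2}(s).
\end{align*}
This gives $z_N>0$ and the limit at zero. It also gives $L_N''/L_N'=c+(N-2)z_{N-2}$, whereas \eqref{eq:ode} gives $L_N''/L_N'=Nc-N/z_N$. Equating the two proves \eqref{eq:recursion}.
\end{proof}

The operator $\calR_N$ obeys a comparison principle with the boundary condition placed at infinity.

\begin{lemma}\label{lem:comparison}
Let $u_1,u_2\colon(0,\infty)\to(-\infty,1]$ be continuously differentiable. If $\calR_Nu_1\ge\calR_Nu_2$ and $u_2(\infty)=1$, then $u_1\le u_2$.
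\end{lemma}

\begin{proof}
The difference $d=u_1-u_2$ satisfies $d'\ge N(c-u_1-u_2)d$, and $c-u_1-u_2>0$ because $c>2$. If $d(s_0)>0$, then $d$ is increasing on $[s_0,\infty)$. This is impossible, since $\limsup_{s\to\infty}d(s)\le0$.
\end{proof}

We next derive the equation for the tilted mean. Let
\begin{align*}
p(j)=\mP\{H=j\},\qquad D(j)=j(N-k-m+j),\qquad B(j)=(k-j)(m-j).
\end{align*}
The formula $p(j)=\binom mj\binom{N-m}{k-j}/\binom Nk$ shows that, for every integer $j$,
\begin{align}
p(j+1)D(j+1)=p(j)B(j),\qquad D(j)-B(j)=N\Bigl(j-\frac{km}N\Bigr).
\label{eq:balance}
\end{align}
The resulting relation between the first two moments of a tilted hypergeometric law is classical \citep{harkness1965}. What matters here is the form it takes after scaling.

\begin{lemma}\label{lem:riccati}
The function $v$ in \eqref{eq:v} satisfies $\calR_Nv=(\mu-\nu v)^2$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
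Let $\E_\tau$ denote expectation under the law tilted by $e^{4\tau W}$. By \eqref{eq:balance}, $\E_\tau D(H)=e^{4\tau}\E_\tau B(H)$. Hence
\begin{align*}
\E_\tau[D(H)+B(H)]=\coth(2\tau)\,\E_\tau[D(H)-B(H)]=N\coth(2\tau)\,\E_\tau W.
\end{align*}
Expanding around $km/N$ gives
\begin{align*}
D(H)+B(H)=\frac{N^2}8(1-\mu^2)(1-\nu^2)+N\mu\nu W+2W^2.
\end{align*}
Moreover, $\E_\tau W=N(1-\nu^2)v/4$, and $\Var_\tau W=\frac14\frac d{d\tau}\E_\tau W=N(1-\nu^2)v'/16$. Substituting and dividing by $N^2(1-\nu^2)/8$, we obtain
\begin{align}
\frac{v'}N+(1-\nu^2)v^2+2\mu\nu v+1-\mu^2=cv,
\label{eq:riccati}
\end{align}
which is the assertion.
\end{proof}

The change of scale in Section~\ref{sec:proof-mgf} rests on the following lemma. It is the only step in the proof of Theorem~\ref{thm:mgf} that needs $N\ge4$.

\begin{lemma}\label{lem:monotone}
For $N\ge4$, the function $z_N(s)/s$ is nonincreasing on $(0,\infty)$.
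\end{lemma}

\begin{proof}
Put
\begin{align*}
t=\tanh2s,\qquad g=(\cosh2s)^{2/3}>1,\qquad \xi=\frac{4s}{\sinh4s}=\frac{2s}{tg^3},\qquad \phi=\frac{(sc)'}2=\frac{1-\xi}t.
\end{align*}
Note that $t^2=1-g^{-3}$ and $c-\phi=(1+\xi)/t$. The derivative of $\sinh y\,(\cosh y)^{-1/3}$ is $\frac23(\cosh y)^{2/3}+\frac13(\cosh y)^{-4/3}$, which is at least $1$ by the AM--GM inequality. This gives Lazarevi\'c's inequality $2s\le tg$, and hence
\begin{align}
\xi\le g^{-2},\qquad \phi\ge t\,\frac{1-g^{-2}}{1-g^{-3}}=t\,\frac{g^2+g}{g^2+g+1}\ge\frac23\,t.
\label{eq:phi}
\end{align}
We first prove that
\begin{align}
z_N\le\frac{N+1}N\,\phi\qquad\text{for all }N\ge2.
\label{eq:zphi}
\end{align}

\emph{Proof of \eqref{eq:zphi} for $N=2,3,4$.} Let
\begin{align*}
b_N=\frac{\sinh4s}{\cosh4s+N/2}=\frac{4g^3t}{4g^3+N-2}.
\end{align*}
Using $c=2(1+\cosh4s)/\sinh4s$, we compute
\begin{align}
cb_N-b_N^2-1=\frac{2\cosh4s+N+1-N^2/4}{(\cosh4s+N/2)^2},
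\qquad
\frac{b_N'}N=\frac{2\cosh4s+4/N}{(\cosh4s+N/2)^2}.
\label{eq:barrier}
\end{align}
Thus $\calR_Nb_N$ has the sign of $(N^2-4)(N-4)\le0$, and Lemma~\ref{lem:comparison} gives $z_N\le b_N$. By \eqref{eq:phi}, the inequality $b_N\le(N+1)\phi/N$ holds if
\begin{align*}
4g^4+4g^3+(N+1)(N-2)(g+1)\ge4Ng^2.
\end{align*}
This is clear for $N=2$. For $N=3,4$, the left side is at least $4(g^4+1+g^3+g)\ge16g^2$.

\emph{Proof of \eqref{eq:zphi} for $N\ge5$.} Assume the claim for $N-2$. At a point where $g^2\ge N+1$, we have $\phi\ge1-\xi\ge N/(N+1)$, and \eqref{eq:zphi} follows from $z_N\le1$. At any other point,
\begin{align*}
(1+g)(1+g^2)\le(1+\sqrt{N+1})(N+2)\le N^2.
\end{align*}
The last inequality holds at $N=5$, and the ratio of its left side to its right side decreases in $N$. By \eqref{eq:recursion} and the induction hypothesis, $N/z_N\ge(N-1)(c-\phi)$. Therefore
\begin{align*}
\frac{N-1}N\cdot\frac{z_N}\phi\le\frac{t^2}{1-\xi^2}\le\frac{1-g^{-3}}{1-g^{-4}}=1-\frac1{(1+g)(1+g^2)}\le1-\frac1{N^2},
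\end{align*}
which is \eqref{eq:zphi}.

\emph{Monotonicity.} For $N\ge4$, multiplying \eqref{eq:recursion} by $s$ and differentiating gives
\begin{align}
N\Bigl(\frac s{z_N}\Bigr)'=2(N-1)\phi-(N-2)(sz_{N-2})'.
\label{eq:derivative}
\end{align}
If $z_{N-2}(s)/s$ is nonincreasing, then $(sz_{N-2})'\le2z_{N-2}$, and \eqref{eq:zphi} shows that \eqref{eq:derivative} is nonnegative. So the property passes from $N-2$ to $N$. It holds for $z_2(s)=\tanh2s$, which settles even $N$.

For odd $N$ it remains to treat $N=5$, where by \eqref{eq:derivative} we need $(sz_3)'\le\frac83\phi$. Write $G=g^3$, so that $\cosh4s=2G-1$. The map $z\mapsto cz-z^2$ is increasing for $z\le1$. Hence $z_3\le b_3$ and \eqref{eq:barrier} give
\begin{align*}
z_3\le\frac{4Gt}{4G+1},\qquad z_3'=3(cz_3-z_3^2-1)\le\frac{3(16G-1)}{(4G+1)^2}.
\end{align*}
Since $s\le tg/2\le t(G+2)/6$, it follows that
\begin{align*}
(sz_3)'\le t\,\frac{48G^2+39G-2}{2(4G+1)^2}
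=t\biggl(\frac{17}{10}-\frac{(G-1)(32G-27)}{10(4G+1)^2}\biggr)\le\frac{16}9\,t\le\frac83\,\phi,
\end{align*}
where the last step is \eqref{eq:phi}.
\end{proof}

The remaining three lemmas serve the tail bound. The first uses a telescoping identity of de Moivre type \citep[see][]{diaconis1991}. Recall that consecutive values of $Y$ differ by $rh$.

\begin{lemma}\label{lem:product}
Let $y>0$ be a value of $Y=Y_{k,m}$, taken when $H=j$. Then
\begin{align}
\frac{\Psi(y+rh)}{\Psi(y)}=\frac{B(j)}{D(j)}\le\Bigl(\frac{1-ry}{1+ry}\Bigr)^2.
\label{eq:ratio}
\end{align}
Consequently, $\Psi(y)\le\E Y_+\cdot\exp\{-4\sum_{i\ge1}\artanh(r(y-irh)_+)\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:balance}, $N(i-km/N)p(i)=p(i)D(i)-p(i+1)D(i+1)$. Summing over $i\ge j$ and over $i\ge j+1$ gives
\begin{align*}
N\,\E[W\ind\{H\ge j\}]=p(j)D(j),\qquad N\,\E[W\ind\{H\ge j+1\}]=p(j)B(j).
\end{align*}
This proves the equality in \eqref{eq:ratio}. Let $p_1=j/m$ and $p_2=(k-j)/(N-m)$, so that $p_1-p_2=ry$. The AM--GM inequality gives $p_1(1-p_2)\le(1+ry)^2/4$, whence
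\begin{align*}
\frac{B(j)}{D(j)}=1-\frac{p_1-p_2}{p_1(1-p_2)}\le1-\frac{4ry}{(1+ry)^2}=\Bigl(\frac{1-ry}{1+ry}\Bigr)^2.
\end{align*}
The support of $H$ is an interval of integers and $\E Y=0$, so every positive number $y-irh$ is a value of $Y$. At the least positive value, $\Psi$ equals $\E Y_+$. Multiplying the inequalities \eqref{eq:ratio} over the positive values below $y$ gives the last claim.
\end{proof}

The next lemma shows that the dependence of this bound on $r$ costs only a constant factor.

\begin{lemma}\label{lem:rescale}
If $r\ge1$ and $0<y\le1/r$, then
\begin{align*}
\exp\biggl\{-4\sum_{i\ge1}\artanh\bigl(r(y-irh)_+\bigr)\biggr\}\le e^{8/3}\,Q_N(y).
\end{align*}
\end{lemma}

\begin{proof}
For $\rho\in[1,r]$, put
\begin{align*}
J(\rho)=\sum_{i\ge1}\artanh\bigl(\rho(y-i\rho h)_+\bigr),\qquad J_0(\rho)=\sum_{i\ge1}\rho(y-i\rho h)_+.
\end{align*}
Since $Q_N(y)=e^{-4J(1)}$, we must show that $J(r)\ge J(1)-2/3$. Both functions are continuous and piecewise smooth. Let $\ell$ be the number of $i\ge1$ with $i\rho h<y$, and let $\omega_i=\{1-\rho^2(y-i\rho h)^2\}^{-1}$ for $i\le\ell$. Away from finitely many $\rho$,
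\begin{align*}
J'(\rho)=\sum_{i=1}^\ell(y-2i\rho h)\,\omega_i,\qquad
J_0'(\rho)=\sum_{i=1}^\ell(y-2i\rho h)=\ell\bigl(y-(\ell+1)\rho h\bigr)\le0.
\end{align*}
Set $\omega=(1-\rho^2y^2/4)^{-1}\le4/3$. The difference $\omega_i-\omega$ has the sign of $y-2i\rho h$. Hence $J'\ge\omega J_0'\ge\frac43J_0'$.

Now compare $J_0$ with $\int_0^\infty(y-\zeta)_+\,d\zeta=y^2/2$. The integrand is nonincreasing, so its right Riemann sum with mesh $h$ gives $J_0(1)\le y^2/(2h)$. It is also convex, so the trapezoidal rule with mesh $rh$ gives $J_0(r)\ge y^2/(2h)-ry/2$. Thus $J_0(r)-J_0(1)\ge-1/2$, and $J(r)-J(1)\ge-2/3$.
\end{proof}

Finally, we record the elementary properties of $Q_N$.

\begin{lemma}\label{lem:Q}
The function $-\log Q_N$ is nondecreasing and convex on $[0,1]$. Its left derivative $\theta$ at $x\in(0,1]$ satisfies $\theta\le N^2/4$ and $Q_N(x)\ge e^{-\theta x/2}$. Moreover, $Q_N(x)\ge e^{-NI(x)}$ on $[0,1]$, and $Q_N(x)\le\frac{1+x}{1-x}e^{-NI(x)}$ on $[0,1)$.
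\end{lemma}

\begin{proof}
We have $-\log Q_N(x)=4\sum_{i\ge1}\artanh((x-ih)_+)$, and each term is nondecreasing and convex. Let $\xi_i=x-ih$, $1\le i\le\ell$, be the positive arguments. Then $\theta=4\sum_{i\le\ell}(1-\xi_i^2)^{-1}$. Since $\ell\le1/h$ and $1-\xi_i^2\ge h$, we get $\theta\le4/h^2=N^2/4$.

Next, because $(\ell+1)h\ge x$,
\begin{align*}
\sum_{i=1}^\ell\xi_i=\ell\Bigl(x-\frac{(\ell+1)h}2\Bigr)\le\frac{\ell x}2,
\qquad
\artanh\xi_i-\xi_i\le\frac{\xi_i^3}{3(1-\xi_i^2)}\le\frac x2\Bigl(\frac1{1-\xi_i^2}-1\Bigr).
\end{align*}
Adding these inequalities gives $-\log Q_N(x)\le\theta x/2$.

Lastly, $I(x)=\int_0^\infty\artanh((x-\zeta)_+)\,d\zeta$, and the integrand is nonincreasing and convex. The right Riemann sum and the trapezoidal rule with mesh $h$ give
\begin{align*}
NI(x)-2\artanh x\le-\log Q_N(x)\le NI(x),
\end{align*}
which is equivalent to the last two claims.
\end{proof}

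\subsection{Proofs of Proposition~\ref{prop:lower} and Corollary~\ref{cor:two-sided}}\label{sec:proof-lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $k=m=\lceil N/2\rceil$ and write $\kappa=\kappa_N$. Then $Y=T_N$, $\mu=\nu$, $1-\nu^2=\kappa^2$, and $r=1/\kappa$.

\emph{Part (i).} The largest value of $rY$ is $1$, so $v$ increases from $0$ to $1$. Put $u(s)=v(r^2s)$. Multiplying \eqref{eq:riccati} by $r^2$ and using $c(s)=2+4/(e^{4s}-1)$, we get
\begin{align*}
\frac{u'}N+u^2+1=\Bigl(2+\frac{4r^2}{e^{4r^2s}-1}\Bigr)u\le cu,
\end{align*}
because $e^{4r^2s}-1\ge r^2(e^{4s}-1)$. Thus $\calR_Nu\le0$, and Lemma~\ref{lem:comparison} gives $z_N\le u$. By \eqref{eq:v},
\begin{align*}
\frac d{ds}\log\E e^{NsY}=N\kappa\,u(\kappa s)\ge N\kappa\,z_N(\kappa s)=\frac d{ds}\log L_N(\kappa s).
\end{align*}
Integrating proves (i).

\emph{Part (ii).} We first bound $\E Y_+$ from below. By \eqref{eq:Y}, $\E Y^2=\kappa^2/(N-1)\ge1/N$. Corollary~\ref{cor:subgaussian} gives $\frac23N^2\E Y^4\le\E\cosh(2\sqrt N\,Y)\le e^{8/3}$, so $\E Y^4\le22/N^2$. By H\"older's inequality,
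\begin{align*}
\E Y_+=\frac12\E|Y|\ge\frac{(\E Y^2)^{3/2}}{2(\E Y^4)^{1/2}}\ge\frac1{10\sqrt N}.
\end{align*}

Next we bound $\Psi(x)$. The value $y_i=\kappa-ih/\kappa$ is taken when $H=m-i$, and $y_i\le x_i:=1-ih$. If $y_i>0$, then
\begin{align*}
\frac{B(m-i)}{D(m-i)}=\frac{i^2}{(m-i)(N-m-i)}\ge\Bigl(\frac i{N/2-i}\Bigr)^2=\Bigl(\frac{1-x_i}{1+x_i}\Bigr)^2.
\end{align*}
Let $x=y_j>0$. Multiplying the equalities in \eqref{eq:ratio} over $i>j$ with $y_i>0$ gives $\Psi(x)\ge\E Y_+\cdot Q_N(x_j)$, since any additional factor of $Q_N(x_j)$ is at most $1$. As $jh<\kappa^2$,
\begin{align*}
x_j-x=(1-\kappa)(1+jh/\kappa)\le1-\kappa^2\le N^{-2}.
\end{align*}
The derivative bound in Lemma~\ref{lem:Q} then gives $Q_N(x_j)\ge e^{-1/4}Q_N(x)$. Hence
\begin{align}
\Psi(x)\ge\frac{e^{-1/4}}{10\sqrt N}\,Q_N(x).
\label{eq:Psi-lower}
\end{align}

It remains to pass from $\Psi$ to the tail. Let $\ell=\lceil\sqrt N/2\rceil\le\sqrt N$. At the point $x+irh$, the right side of \eqref{eq:ratio} is at most $e^{-4r(x+irh)}\le e^{-4ih}$. Therefore
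\begin{align*}
\Psi\bigl(x+(\ell+1)rh\bigr)\le e^{-2h\ell(\ell+1)}\Psi(x)\le e^{-2}\Psi(x),
\end{align*}
and this holds trivially if the argument on the left exceeds the largest value of $Y$. Since $rh\le5/N$,
\begin{align*}
(1-e^{-2})\Psi(x)\le\E[Y\ind\{x\le Y\le x+\ell rh\}]\le\Bigl(x+\frac5{\sqrt N}\Bigr)\mP\{Y\ge x\}.
\end{align*}
Together with \eqref{eq:Psi-lower} and $(1-e^{-2})e^{-1/4}>2/3$, this proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two-sided}]
If $x\sqrt N\le1$, then $Q_N(x)\ge e^{-NI(x)}\ge e^{-1}$, because $I(x)\le x^2$. Use the trivial bound $1$ in this range and Theorem~\ref{thm:tail} outside it. This shows that $\mP\{Z\ge x\}$ is at most an absolute constant times $Q_N(x)/(1+x\sqrt N)$ on $(0,1]$. The first claim now follows from Proposition~\ref{prop:lower}(ii), and the upper bound in the second follows from Lemma~\ref{lem:Q}.

For the lower bound, let $y$ be the least value of $T_N$ with $y\ge x$. By \eqref{eq:values}, it exists and $y-x\le5/N$. Since $I$ is convex and $I(1)=\log2$,
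\begin{align*}
N\bigl(I(y)-I(x)\bigr)\le N(y-x)\,\frac{I(1)-I(x)}{1-x}\le\frac{5\log2}{1-x_0}.
\end{align*}
Applying Proposition~\ref{prop:lower}(ii) at $y$ and using $Q_N(y)\ge e^{-NI(y)}$ finishes the proof.
\end{proof}

\end{document}
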